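# Safety of Linear Loops with an Infinitesimal Step Is Σ⁰₂-Complete

Claude

*Autonomous unpublished manuscript*

### Limits of Nonstandard Static Analysis

**Abstract.** Nonstandard static analysis models a differential equation by a loop with an infinitesimal step $\mathtt{dt}$. We study the simplest such models: deterministic, guard-free Euler loops $x:=x+\mathtt{dt}\cdot Ax$ with rational data and one initial state. A loop is *safe* if its assertion holds at every reachable state, including those at unlimited times, whichever positive infinitesimal $\mathtt{dt}$ denotes. We prove that safety is undecidable for one fixed loop and quadratic assertions. For another fixed loop and cubic assertions it is $\Sigma^0_2$-complete, hence as hard as for arbitrary $\mathrm{While}^{\mathtt{dt}}$ programs with rational constants. The same results hold for linear assertions when the loop body has two, respectively three, Euler steps. In all the instances we construct, the differential equation itself satisfies the assertion forever. The proof uses Pisot units to read integers off the discretization error.

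## 1 Introduction

Hybrid systems combine discrete control with continuous evolution, while most verification technology is built for discrete programs. *Nonstandard static analysis* bridges this gap with one new constant. In the language $\mathrm{While}^{\mathtt{dt}}$ of Suenaga and Hasuo [18], continuous evolution is a loop whose step $\mathtt{dt}$ is infinitesimal. Kido, Chaudhuri and Hasuo [10] extended abstract interpretation to this language and implemented it on convex polyhedra.

Their work raises three questions. They describe the modeling as exact, so one asks when the program and the equation have the same safety properties. They propose richer abstract domains to gain precision, so one asks how much can be gained. Finally, they leave open a precise comparison of $\mathrm{While}^{\mathtt{dt}}$ with hybrid automata.

**Example 1.1.** Consider the Euler loop of a harmonic oscillator.

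```
(x, y) := (1, 0);
while true do (x, y) := (x - y*dt, y + x*dt)
```

After $n$ iterations $x^2+y^2=(1+\mathtt{dt}^2)^n$. The collecting semantics of [10] includes all hypernatural $n$. So the assertion $x^2+y^2\le2$, which is true of the equation, fails near time $(\log 2)/\mathtt{dt}$.

This failure is easy to detect, and one might hope that the same is true for every linear loop. We show that it is not.

**Our Contribution.** We classify safety, in the sense of the abstract, for linear loops with rational data. In the table, $d$ has two readings. It is the degree bound on the assertion when the body is one Euler step. It is also the number of Euler steps in the body when the assertion is linear.

| $d$ | Safety is |
|---|---|
| $1$ | recursively enumerable (r.e.), and decidable under Schanuel's conjecture |
| $2$ | $\Pi^0_1$-hard, hence not r.e. |
| $\ge3$ | $\Sigma^0_2$-complete |

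The last two rows are our main results, and they are unconditional. The first row follows from known theorems and shows where the hardness begins.

The results bear on all three questions:

- It is undecidable whether the model of a linear equation preserves a quadratic safety property of that equation.
- No sound effective analysis proves every valid linear assertion about two-step loops, whatever its abstract domain.
- Three-step loops have no computable translation into linear hybrid automata that preserves safety and unsafety.

**Related Work.** Imada et al. [7] prove that straight-line $\mathrm{While}^{\mathtt{dt}}$ programs with Lipschitz right-hand sides follow their differential equations at limited times. Our violations occur later, after time $1/\mathtt{dt}$. Their discrete satisfaction relation quantifies over all sufficiently small steps, as ours does.

For linear loops without $\mathtt{dt}$, recent preprints decide the Skolem problem and positivity of simple recurrences [19, 20]. Point-to-point reachability is decidable with one real parameter [2]. Undecidability is known for multiple reachability from an algebraic set of initial states [9], for positivity of polynomial maps [21], and for the existence of polyhedral invariants of programs with linear guards [14]. These problems are all r.e. or co-r.e. Our loops have one orbit and one inequality, and the parameter occurs only as the step size.

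Several of our ideas are inherited:

- Testing integrality with sines goes back to Richardson [16]. Laczkovich [11] removed the constant $\pi$ from such reductions.
- The near-integrality of Pisot powers is classical [13]. Byszewski and Konieczny [3] use it to recognize such powers by generalized polynomials.
- The expansion of a discretization in slow time scales is backward error analysis [6].
- Our Pell equations follow Robinson [17].

**Organization.** §2 illustrates the encoding and §3 gives preliminaries. The hardness theorem is proved in §4, and its consequences are drawn in §5. Proofs of the auxiliary results are in Appendix A.

## 2 Leading Example: Integers Hidden in the Discretization Error

### 2.1 Slow Clocks

Write $h$ for the step and $t=nh$ for the time. An eigenvalue $\lambda$ of $A$ contributes to the orbit the term
$$(1+h\lambda)^n=\exp\bigl(\lambda t-\tfrac12\lambda^2\,th+\tfrac13\lambda^3\,th^2-\cdots\bigr).$$
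Thus the loop runs several clocks, which we name throughout
$$t,\qquad Y=th,\qquad U=th^2 .$$
One number $\lambda$ sets the coefficients of all of them. In a product of two such terms, the first two coefficients can be set independently. For example, $\lambda=\pm(1-i)$ gives $(1+2ih^2)^n\approx\exp(2iY)$, which oscillates on the second clock only. A quadratic assertion therefore observes two independent real variables, $t$ and $Y$.

### 2.2 Reading the Clocks

Let $\eta=(1+\sqrt5)/2$, so that $\eta^{10}=34+55\eta$. Run oscillators of frequencies $1/(\eta\sqrt5)$ and $1/\sqrt5$ on the second clock. At $Y=2\pi\eta^{10}$ they have made $33.994\ldots$ and $55.003\ldots$ turns. Both are nearly back at their starting points. The small remaining angles can be recovered from their sines by a Taylor polynomial. Subtracting them from the total angles recovers $2\pi\cdot34$ and $2\pi\cdot55$ to high accuracy.

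In this way a clock can display an element of $\mathbb Z[\eta]$, provided its conjugate is small. An arbitrary $\nu\in\mathbb Z[\eta]$ does not qualify. But if $\varepsilon$ is a large power of $\eta$, then $\varepsilon$ and $\varepsilon^2\nu$ both do. We display them on the two clocks and divide to obtain $\nu$. In a field of higher degree, the coordinates of $\nu$ can be the unknowns of any given Diophantine equation.

Two difficulties remain. The assertion must not fail at later times, when the approximations above break down. Also, a single solution can be displayed at infinitely many step sizes. To distinguish finitely many solutions from infinitely many, we must prevent this repetition, and the third clock will do so.

## 3 Preliminaries

### 3.1 Linear Loops and Their Safety

**Definition 3.1.** A *$k$-step loop* is a program
$$x:=x_0;\quad \mathtt{while\ true\ do}\ \{\,x:=x+\mathtt{dt}\cdot A_1x;\ \dots;\ x:=x+\mathtt{dt}\cdot A_kx\,\}$$
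with rational $x_0,A_1,\dots,A_k$. An *Euler loop* $(A,x_0)$ is a one-step loop. An *assertion* is an inequality $p(x)\ge0$, where $p$ is a rational polynomial.

Vector assignments are written in $\mathrm{While}^{\mathtt{dt}}$ with temporary variables. Let $x_n(h)$ be the state after $n$ iterations with $h$ in place of $\mathtt{dt}$. By transfer, the reachable states in the semantics of [10] are the $x_n(\mathtt{dt})$ with $n\in{}^*\mathbb N$.

**Definition 3.2.** A loop with an assertion is *safe at step $h$* if $p(x_n(h))\ge0$ for all $n\in\mathbb N$. It is *safe* if it is safe at every sufficiently small real step $h>0$.

By Łoś's theorem, a loop is safe exactly when the assertion holds at all reachable states for every positive infinitesimal value of $\mathtt{dt}$. Indeed, violations $(h_j,n_j)$ with $h_j\to0$ represent a violation at an infinitesimal step, and the other direction is transfer. This is the notion that the analyzer of [10] establishes, since it eliminates $\mathtt{dt}$ by quantifying over all sufficiently small reals.

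One can instead keep the value $\mathtt{dt}=[(1,\frac12,\frac13,\dots)]$ and require the assertion for every choice of ultrafilter. This amounts to safety at the steps $1/N$ for all large $N$. Our classification holds under both readings.

### 3.2 Diophantine Representations

Let $W_e$ be the $e$-th r.e. set, and put
$$G_2=\{e\mid W_e=\emptyset\},\qquad G_3=\{e\mid W_e\text{ is finite}\}.$$
These sets are $\Pi^0_1$-complete and $\Sigma^0_2$-complete, respectively. We use two published results.

- **(D1)** There is an integer polynomial $P_2(e,x_1,\dots,x_m)$ that has an integer zero $x$ exactly when $W_e\ne\emptyset$. This is the Davis–Putnam–Robinson–Matiyasevich theorem [5].
- **(D2)** The relation $a\in W_e$ has a *single-fold* exponential representation [12, 8]. This is a finite system of polynomial equations and equations $z=2^y$, in natural unknowns and with parameters $e,a$. It has exactly one solution if $a\in W_e$, and none otherwise.

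### 3.3 Pisot Units

Given $m\ge1$, put $D=m+3$ and fix a totally real field $K\subset\mathbb R$ of degree $D$. We let $\sigma$ range over the embeddings $K\to\mathbb R$, extended to $K(i)$ by fixing $i$.

By Dirichlet's unit theorem, $K$ has a unit $\eta>1$ whose other conjugates have absolute value less than $1$. Such a unit generates $K$. Fix $\theta\in(0,1]$ with
$$|\eta^\sigma|\le\eta^{-\theta}\qquad(\sigma\ne\mathrm{id}).$$
We identify $\mathbb Z[\eta]$ with $\mathbb Z^D$ through the basis $1,\eta,\dots,\eta^{D-1}$. The *height* of an element is the largest absolute value of its coordinates.

Let $\omega_0,\dots,\omega_{D-1}\in K$ be the dual basis for the trace. The $k$-th coordinate of $\mu\in\mathbb Z[\eta]$ is
$$\mu_k=\mathrm{Tr}(\omega_k\mu)=\omega_k\mu+O\Bigl(\max_{\sigma\ne\mathrm{id}}|\mu^\sigma|\Bigr).\tag{1}$$

The coordinates of $\mathrm{adj}(a)=\mathrm{Norm}(a)/a$ are integer forms of degree $D-1$ in the coordinates of $a$. Hence the coordinates $v_0,\dots,v_{D-1}$ of
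$$v(a,b)=b\cdot\mathrm{adj}(a)^2$$
are integer forms of degree $2D-1$. We also evaluate these forms on real vectors. If $\varepsilon$ is a power of $\eta$, then $v(\varepsilon,\varepsilon^2\nu)=\nu$.

## 4 Hardness of Linear Loops with Infinitesimals

**Theorem 4.1.** *For each $d\in\{2,3\}$ there are an Euler loop $(A,x_0)$ and a computable sequence $(p_e)$ of rational forms of degree $d$ with the following properties.*

1. *For every $e$ and every real $t\ge0$, we have $p_e(\exp(tA)x_0)\ge0$.*
2. *If $e\in G_d$, the loop with assertion $p_e\ge0$ is safe.*
3. *If $e\notin G_d$, then for infinitely many $N\in\mathbb N$ there is an $n$ with $p_e(x_n(1/N))\le-1$.*

By item 3, tolerating infinitesimal violations does not remove the hardness.

We first show which functions of the clocks an assertion can simulate (§4.1). We then build a function that tests a Diophantine equation (§4.2), and combine the two (§4.3).

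### 4.1 Simulating Functions of the Clocks

Write $n^{\underline c}=n(n-1)\cdots(n-c+1)$. Assertions cannot mention $\mathtt{dt}$. Still, from degree two on, they can use arbitrary polynomials in $t$ and $h$ as amplitudes, up to a positive factor.

**Lemma 4.2 (realization).** *Let $d\ge2$ and $C\ge1$. Let $q_1,\dots,q_r\in K(i)[h]$ have degree at most $d$ and constant term $1$, and let each $X^dq_j(1/X)$ be squarefree. Then there is an Euler loop with the following property.*

*From any $g_1,\dots,g_r\in K(i)[t,h]$ of total degree at most $C$, one can compute a rational form $p$ of degree $d$ such that $p(x_n(h))=0$ for $n<C$ and, for all $n\ge0$,*
$$p(x_{n+C}(h))=h^C(n+C)^{\underline C}\,\sum_\sigma\mathrm{Re}\sum_j g_j^\sigma(nh,h)\,q_j^\sigma(h)^n .$$

We will choose $q_j$ so that $q_j^n$ oscillates with prescribed frequencies on the clocks. Its modulus then drifts on a slower clock. An upward drift would eventually violate the assertion, as in Example 1.1. The next condition lets us make every drift downward.

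**Definition 4.3.** Let $d\in\{2,3\}$. An *exponent* is a triple $(\alpha,\beta,\gamma)\in K\times K\times\{0,1\}$, with $\gamma=0$ if $d=2$. It is *admissible* if $\alpha=\beta=0$ or $2\alpha\beta+\eta\beta^2<0$.

**Proposition 4.4 (simulation).** *Fix $d\in\{2,3\}$, $B\in\mathbb N$, $\kappa\in(0,1)$, and finitely many admissible exponents $(\alpha_j,\beta_j,\gamma_j)$. There are an Euler loop and an integer $C$ with the following property.*

*From any real-valued function*
$$F(t,h)=\sum_j f_j(t,h)\exp(i\beta_jt+i\alpha_jY-\gamma_jU),$$
*with $f_j\in K(i)[t,h]$ of total degree at most $B$, one can compute a rational form $p$ of degree $d$ and a constant $C_F$. For all sufficiently small $h$ and all $n$, with $t=nh$, they satisfy:*

1. *$p(x_n(h))=0$ if $n<C$;*
2. *$p(x_{n+C}(h))\ge0$ if $F(t,h)\ge0$;*
3. *$p(x_{n+C}(h))\le-1$ if $F(t,h)\le-C_F$ and $1\le t\le h^{\kappa-d}$.*

Item 2 has no time limit. This is what excludes spurious late violations.

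### 4.2 Testing a Diophantine Equation on Two Clocks

Fix an integer polynomial $P(e,x_1,\dots,x_m)$ of degree $\delta\ge1$ in $x$, and the data of §3.3 for this $m$. Put
$$Q(a,b)=v_0^{\delta}\,P(e,v_1/v_0,\dots,v_m/v_0),\qquad\text{where } v_k=v_k(a,b).$$
For each $e$, this is an integer form of degree $g=(2D-1)\delta$.

Fix an integer $J\ge5/\theta$. Let $S$ be the Taylor polynomial of $\arcsin$ up to degree $2Jg$. Let $c$ be the integer nearest to $(2\pi)^{2D-1}$.

For real $X$, define $\mathbf m(X)\in\mathbb Z^D$ and $\tilde{\mathbf m}(X)\in\mathbb R^D$ by
$$\mathbf m_k(X)=\text{an integer nearest to }\frac{\omega_kX}{2\pi},\qquad \tilde{\mathbf m}_k(X)=\omega_kX-S(\sin\omega_kX).$$

To obtain admissible exponents, we read the clocks through the combinations
$$X_1=t-LY,\qquad X_2=MX_1+Y,$$
with integers $M,L$ chosen below. The following vectors undo this change of variables:
$$a=\mathbf m(X_2)-M\,\mathbf m(X_1),\qquad b=\mathbf m(X_1)+La .$$
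Define $\tilde a,\tilde b$ in the same way from $\tilde{\mathbf m}$. Our test function is
$$\Sigma(t,h)=R+\bigl(v_0(\tilde a,\tilde b)-c\bigr)^2+Q(\tilde a,\tilde b)^2,
\qquad
R=t\sum_{l=1}^{2}\sum_{k=0}^{D-1}(1-\cos\omega_kX_l)^J .$$

The function $\Sigma$ is a polynomial over $K$ in $t$, $h$, and the sines and cosines of the $\omega_kX_l$. Its degree is bounded independently of $e,M,L$. Its exponentials are therefore $\exp i(\zeta X_1+\zeta'X_2)$, with $\zeta,\zeta'$ in a finite subset of $K$ independent of $e,M,L$. Such an exponential has
$$\beta=\zeta+M\zeta',\qquad \alpha=\zeta'-L\beta .$$
Choose $M$ so that $\beta\ne0$ whenever $(\zeta,\zeta')\ne(0,0)$. Then choose $L$ so large that, for all these pairs,
$$2\alpha\beta+\eta\beta^2=2\zeta'\beta-(2L-\eta)\beta^2<0 .$$
All exponents of $\Sigma$ are now admissible.

In the next two lemmas $e$ is fixed, and implied constants may depend on it.

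**Lemma 4.5 (decoding).** *As $t\to\infty$, uniformly over $0<h\le1$ with $R<1$,*
$$v_k(\tilde a,\tilde b)=(2\pi)^{2D-1}v_k(a,b)+O(1/t),\qquad Q(\tilde a,\tilde b)=(2\pi)^gQ(a,b)+O(1/t).$$
*If $\Sigma<1$ and $t$ is sufficiently large, then the integers $x_k=v_k(a,b)$, $1\le k\le m$, satisfy $P(e,x)=0$ and $|x_k|\le t^{2D}$.*

We say that $\nu\in\mathbb Z[\eta]$ *carries* $x\in\mathbb Z^m$ if its first $m+1$ coordinates are $1,x_1,\dots,x_m$.

**Lemma 4.6 (encoding).** *Let $\varepsilon$ be a power of $\eta$. Let $\nu$ carry a zero of $P(e,\cdot)$, have height at most $\varepsilon^{\theta/3}$, and satisfy $\nu\ge\varepsilon^{-\theta/3}$. Put*
$$N=\mathrm{Tr}(\varepsilon\nu),\qquad h=1/N,\qquad n=\lfloor2\pi\varepsilon^2\nu N\rfloor,\qquad t=nh .$$
*Then, as $\varepsilon\to\infty$ and uniformly in $\nu$,*
$$N\sim\varepsilon\nu,\qquad t\sim2\pi\varepsilon^2\nu,\qquad Y\sim2\pi\varepsilon,\qquad U=\frac{2\pi}{\nu}\bigl(1+O(\varepsilon^{-2/3})\bigr),$$
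$$v_k(\tilde a,\tilde b)=(2\pi)^{2D-1}\nu_k+o(1),\qquad \Sigma\le\tfrac14+o(1).$$

The two unused coordinates let us place $\nu$, and hence the third clock, where we want.

**Lemma 4.7 (placement).** *Let $x\in\mathbb Z^m$, $T\in\mathbb R$ and $0<\tau\le1$. Then some $\nu$ carrying $x$ satisfies $|\nu-T|\le\tau$ and has height $O\bigl((1+|T|+\|x\|_\infty)\tau^{-D}\bigr)$.*

### 4.3 Proof of the Main Theorem

The third clock supplies one real exponential. With it we can bound all the unknowns by the exponential of one of them. The next lemma shows that this single bound is enough to express finiteness.

**Lemma 4.8.** *There is an integer polynomial $P_3(e,x_1,\dots,x_m)$ with the following properties, where $u$ denotes $x_1$.*

1. *If $W_e$ is infinite, then $P_3(e,\cdot)$ has integer zeros with $u$ arbitrarily large and $\|x\|_\infty\le\exp(\sqrt u)$.*
2. *If $W_e$ is finite, then $u$ is bounded over the integer zeros with $\|x\|_\infty\le\exp(u^2)$.*

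*Proof of Theorem 4.1.* Carry out the construction of §4.2 with $P=P_d$. Put
$$\Sigma_2=\Sigma,\qquad \Sigma_3=\Sigma+t\exp(-U)+\bigl(U-v_1(\tilde a,\tilde b)/c\bigr)^2,$$
$$F=1+Y(\Sigma_d-1).$$
The exponents of $F$ are admissible and lie in a finite set independent of $e$. The degrees of its amplitudes are also bounded independently of $e$. Proposition 4.4 with $\kappa=\theta/8$ therefore gives one Euler loop and a computable sequence $(p_e)$.

Since $\Sigma_d\ge0$, we have
$$F(t,h)<0\quad\Longrightarrow\quad\Sigma_d<1\ \text{ and }\ t>1/h.\tag{2}$$
Put $\lambda=(2\pi)^{2D-1}/c$, which lies in $[0.99,1.01]$.

*Item 1.* Let $h\to0$ and $nh\to t$. By (2), eventually $F(nh,h)\ge0$, so $p_e(x_{n+C}(h))\ge0$. Also $x_{n+C}(h)\to\exp(tA)x_0$, and the inequality passes to the limit.

*Item 2.* Suppose the loop is not safe. By Proposition 4.4, $F(t,h)<0$ along a sequence with $h\to0$. By (2), along it $t\to\infty$ and $\Sigma_d<1$. Lemma 4.5 then yields zeros $x$ of $P_d(e,\cdot)$. For $d=2$ this shows $e\notin G_2$.

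For $d=3$, the two extra terms of $\Sigma_3$ give $t<\exp U$ and, eventually, $|U-\lambda u|<2$. Hence $u\to\infty$, and eventually
$$\|x\|_\infty\le t^{2D}\le\exp\bigl(2D(\lambda u+2)\bigr)\le\exp(u^2).$$
By Lemma 4.8, $W_e$ is infinite, so $e\notin G_3$.

*Item 3.* Let $e\notin G_d$. We find pairs $(\varepsilon,\nu)$ as in Lemma 4.6, with $\varepsilon\to\infty$, such that
$$\Sigma_d\le\tfrac14+o(1)\qquad\text{and}\qquad th^d\le h^\kappa.\tag{3}$$
Then $N$, $t$ and $Y$ tend to infinity, and $F\to-\infty$. Item 3 of Proposition 4.4 finishes the proof.

For $d=2$, fix a zero $x$ of $P_2(e,\cdot)$. For each large power $\varepsilon$ of $\eta$, apply Lemma 4.7 with $T=\varepsilon^{\theta/4}$ and $\tau=1$. The resulting $\nu$ has height $O(\varepsilon^{\theta/4})$, so Lemma 4.6 applies. It gives the first half of (3), together with
$$th^2=U\sim2\pi\varepsilon^{-\theta/4},\qquad h^\kappa\sim\varepsilon^{-(1+\theta/4)\theta/8}.$$
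Since $(1+\theta/4)/8<1/4$, the second half follows.

For $d=3$, take the zeros in item 1 of Lemma 4.8, with $u\to\infty$. Let $\varepsilon$ be the largest power of $\eta$ not exceeding $\exp(u/4)$. Apply Lemma 4.7 with $T=2\pi/(\lambda u)$ and $\tau=u^{-3}$. Then $\nu\sim2\pi/(\lambda u)$, and its height is at most $\exp(\sqrt u)\,u^{O(1)}$. So Lemma 4.6 applies for large $u$, and gives
$$U=\lambda u+o(1),\qquad v_1(\tilde a,\tilde b)/c=\lambda u+o(1),\qquad t\le\exp(u/2).$$
Both extra terms of $\Sigma_3$ therefore tend to zero. Finally, $th^3=Uh$, where $U=O(u)$ and $h=O(u\exp(-u/4))$. This proves (3). ∎

## 5 Consequences for Nonstandard Static Analysis

### 5.1 The Classification

Definition 3.2 makes sense for any $\mathrm{While}^{\mathtt{dt}}$ program with rational constants, a rational initial state, and an assertion at a designated program point.

**Corollary 5.1.** *Safety of such programs is in $\Sigma^0_2$. Moreover:*

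1. *It is $\Pi^0_1$-hard for a fixed Euler loop with quadratic assertions, and for a fixed two-step loop with linear assertions.*
2. *It is $\Sigma^0_2$-complete for a fixed Euler loop with cubic assertions, and for a fixed three-step loop with linear assertions.*

*Proof.* Safety says that there is an integer $r\ge1$ such that, for every $n$, no step $h\in(0,1/r)$ causes a violation within $n$ execution steps. For given $r$ and $n$, this is a first-order sentence about the reals, which is decidable by Tarski's theorem. For the steps $1/N$, quantify over $N>r$ together with $n$.

The claims for Euler loops follow from Theorem 4.1. To obtain linear assertions, take $x^{\otimes d}$ as the state. A form of degree $d$ in $x$ is linear in this state. Moreover,
$$(I+hA)^{\otimes d}=(I+hA_d)\cdots(I+hA_1),$$
where $A_j$ acts as $A$ on the $j$-th tensor factor. ∎

The remaining row of the table follows from O'Cinneide's characterization of phase-type distributions [15] and a theorem of Chonev, Ouaknine and Worrell [4].

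**Proposition 5.2.** *Safety of Euler loops with linear assertions is r.e. It is decidable if Schanuel's conjecture holds.*

### 5.2 Abstract Domains and Hybrid Automata

The assertions proved by a sound effective analysis form an r.e. set, even if the analysis is allowed to diverge. Since $G_2$ is not r.e., every such analysis misses infinitely many valid linear assertions of our two-step loop. Better widening operators cannot close this gap, because the required invariants need not exist.

**Corollary 5.3.** *Some safe two-step loop with a linear assertion has no inductive invariant that implies the assertion and is defined by a finite Boolean combination of polynomial inequalities with hyperreal coefficients. This holds for every positive infinitesimal value of $\mathtt{dt}$.*

*Proof.* Fix the Boolean structure and the degrees of a candidate invariant. The existence of suitable coefficients is then a first-order formula $\Phi_e(h)$ with rational parameters. By quantifier elimination, $\Phi_e$ holds at one positive infinitesimal exactly when it holds for all sufficiently small real $h>0$. This condition is decidable, and it implies safety.

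So the indices $e$ that admit such an invariant form an r.e. subset of $G_2$. This subset must be proper. ∎

The corollary covers finite convex polyhedra over the hyperreals, ellipsoids, and finite unions and intersections of these.

**Corollary 5.4.** *No computable translation from three-step loops with linear assertions to linear hybrid automata with rational data preserves both safety and unsafety.*

*Proof.* Unsafety of linear hybrid automata is r.e., by symbolic forward exploration [1]. A translation would put the $\Sigma^0_2$-complete set $G_3$ in $\Pi^0_1$. ∎

The same proof applies to every formalism in which violations can be enumerated.

## 6 Conclusions and Future Work

With rational constants, guard-free linear loops already carry the full difficulty of $\mathrm{While}^{\mathtt{dt}}$ safety. In our instances the difficulty comes entirely from the discretization, since the differential equations are safe. The violations occur only at unlimited times. This supports interpreting specifications at limited times, as the continuous semantics of [7] does.

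Three questions remain open here:

- For quadratic assertions we prove $\Pi^0_1$-hardness and membership in $\Sigma^0_2$, but not the exact complexity.
- The violating steps $1/N$ that we construct are special. We make no claim about safety for one fixed ultrafilter, or for almost every step.
- Our fixed loops have very large dimension, which we have not tried to reduce.

## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 4.2

Consider the polynomials $q_j^\sigma$ and their complex conjugates. Each of them factors as
$$q(h)=\prod_{k=1}^d(1+\lambda_kh)$$
with distinct algebraic numbers $\lambda_k$, one of which may be zero.

Choose a monic $\mathfrak m\in\mathbb Q[X]$ that has all these numbers as roots of multiplicity greater than $2C$. Let $A$ be multiplication by $X$ on $\mathbb Q[X]/(\mathfrak m)$, and let $x_0=1$. Then $x_n(h)$ is the class of $(1+hX)^n$.

Call a function of $(n,h)$ *realizable* if it equals $p(x_n(h))$ for a form $p$ of degree $d$ with algebraic coefficients. For $l\le2C$, evaluating the $l$-th derivative at $\lambda_k$ is a linear functional on $\mathbb C[X]/(\mathfrak m)$. Hence every partial derivative of order at most $2C$ of $\prod_k(1+\lambda_kh)^n$, with respect to the $\lambda_k$, is realizable.

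The $\lambda_k$ are distinct, so the coefficients of $h,\dots,h^d$ in $q$ are local coordinates. By the chain rule, derivatives with respect to these coefficients are linear combinations of the previous derivatives. The coefficients of these combinations are algebraic and independent of $n$ and $h$. Consequently
$$n^{\underline l}\,h^w\,q(h)^{n-l}\quad\text{is realizable whenever } l\le2C \text{ and } l\le w\le dl.\tag{4}$$

Now let $g$ have total degree at most $C$. Then $g((n-C)h,h)$ is a linear combination of terms $h^s(n-C)^{\underline k}$ with $0\le k\le s\le C$. For each such term,
$$h^Cn^{\underline C}\cdot h^s(n-C)^{\underline k}\,q^{n-C}=n^{\underline{C+k}}\,\bigl(h^{C+s}q^k\bigr)\,q^{n-(C+k)} .$$
The powers of $h$ in $h^{C+s}q^k$ lie between $C+k$ and $2C+dk$, and $2C+dk\le d(C+k)$. By (4), the term is realizable. It vanishes for $n<C$. Summing gives a form $p$ with algebraic coefficients that satisfies the required identities.

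Finally, $\sum_\sigma\mathrm{Re}\,z^\sigma=\frac12\mathrm{Tr}_{K(i)/\mathbb Q}(z)$ for $z\in K(i)$. So the right-hand sides of the identities lie in $\mathbb Q[h]$, as do the entries of $x_n(h)$. Take a number field containing the coefficients of $p$, and replace each coefficient by its trace divided by the degree of the field. This preserves the identities and makes $p$ rational. Every step is effective. ∎

### A.2 Proof of Proposition 4.4

We may assume that $(0,0,0)$ is one of the exponents. Put
$$\varphi_j(h)=i\beta_jh+i\alpha_jh^2-\gamma_jh^3,$$
so that $F=\sum_jf_j\exp(n\varphi_j)$.

**Step 1: choosing the $q_j$.** Let $\rho(h)=1+\eta h+\rho_2h^2+\dots+\rho_dh^d$, with integers $\rho_k$ to be chosen. Let $q_j$ be the Taylor polynomial of degree $d$ of $\rho\exp\varphi_j$. Let $\chi_j$ be the coefficient of $h^{d+1}$ in $\rho\exp\varphi_j$. Then
$$|q_j/\rho|=\exp(-\gamma_jh^3)\bigl(1-\mathrm{Re}\chi_j\,h^{d+1}+O(h^{d+2})\bigr).$$
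We arrange that
$$|q_j(h)|\le\rho(h)\quad\text{for all $j$ and all small $h>0$.}\tag{5}$$

For the zero exponent, $q_j=\rho$. If $\gamma_j=1$, then $d=3$ and (5) is immediate. In the remaining cases $\gamma_j=0$ and $2\alpha_j\beta_j+\eta\beta_j^2<0$, so $\beta_j\neq0$. It suffices to have $\mathrm{Re}\chi_j>0$.

The coefficients of $h,h^2,h^3$ in $\exp\varphi_j$ then have real parts $0$, $-\beta_j^2/2$ and $-\alpha_j\beta_j$.

- If $d=2$, then $\mathrm{Re}\chi_j=-\alpha_j\beta_j-\eta\beta_j^2/2$, which is positive by admissibility.
- If $d=3$, then $\mathrm{Re}\chi_j$ is $-\rho_2\beta_j^2/2$ plus a number independent of $\rho_2$ and $\rho_3$. We take $\rho_2$ sufficiently negative.

In both cases $\rho_d$ is still free. Changing it shifts only the constant term of $X^dq_j(1/X)$. So all but finitely many values make all these polynomials squarefree, and we fix such a value.

**Step 2: correcting the drift.** Write
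$$q_j/\rho=\exp\bigl(\varphi_j+h^{d+1}r_j(h)\bigr),$$
where $r_j$ is a convergent power series over $K(i)$. With $s=th^d$, this gives
$$(q_j/\rho)^n=\exp(n\varphi_j)\exp(sr_j).$$
Fix an integer $\ell>dB/\kappa$. Let $\hat r_j$ be the truncation of $r_j$ below degree $\ell$, and put
$$T_j(t,h)=\sum_{k<\ell}\frac{(-s\,\hat r_j(h))^k}{k!}.$$
There is an integer $C_1$ such that, for small $h$ and **all** $n$,
$$\bigl|T_j\,(q_j/\rho)^n-\exp(n\varphi_j)\bigr|\le C_1(s^\ell+h^\ell).\tag{6}$$
For $s\le1$, this follows from (5) and $T_j=\exp(-sr_j)+O(s^\ell+h^\ell)$. For $s>1$, it follows from (5), $T_j=O(s^\ell)$ and $|\exp(n\varphi_j)|\le1$.

Compute an integer $H$ that bounds the sum of the absolute values of all coefficients of all the $f_j^\sigma$. Define
$$E=C_1H(1+t)^B(s^\ell+h^\ell),\qquad G=\sum_jf_jT_j\,q_j^n+E\rho^n .$$
By (6),
$$F\le\rho^{-n}\,\mathrm{Re}\,G\le F+2E .$$
The amplitudes $f_jT_j$ and $E$ have total degree at most some $C\ge1$ that does not depend on the $f_j$.

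**Step 3: absorbing the conjugates.** For $\sigma\ne\mathrm{id}$ we have $|q_j^\sigma|=1+\eta^\sigma h+O(h^2)$ and $\eta^\sigma<1$. Hence, for small $h$,
$$|q_j^\sigma|\le\rho\exp\bigl(-(\eta-1)h/2\bigr).$$
The function $(1+t)^C\exp(-(\eta-1)t/2)$ is bounded on $t\ge0$. So there is an integer $C_2$ with
$$\sum_{\sigma\ne\mathrm{id}}|G^\sigma|\le C_2H\rho^n .$$
Neither $C_1$ nor $C_2$ depends on the $f_j$, so both are fixed constants of the algorithm.

Put
$$Z=\sum_\sigma\mathrm{Re}\,\bigl(G+C_2H\rho^n\bigr)^\sigma .$$
For small $h$ we have $0<\rho^\sigma\le\rho$. Therefore
$$F\le\rho^{-n}Z\le F+2E+(D+1)C_2H.\tag{7}$$

Lemma 4.2 gives an Euler loop, independent of the $f_j$, and a form $p$ that satisfies item 1 and
$$p(x_{n+C}(h))=h^C(n+C)^{\underline C}\,Z .$$
Item 2 follows from the left inequality of (7).

For item 3, suppose $1\le t\le h^{\kappa-d}$. Then $s\le h^\kappa$, so $E=O(h^{\kappa\ell-dB})$. Thus $E\le1$ for small $h$. Take $C_F=3+(D+1)C_2H$. If $F\le-C_F$, then (7) gives $Z\le-\rho^n\le-1$. The factor $h^C(n+C)^{\underline C}$ is at least $t^C\ge1$, which proves item 3. ∎

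### A.3 Proof of Lemma 4.5

Let $r=\omega_kX_l-2\pi\mathbf m_k(X_l)$, which lies in $[-\pi,\pi]$. From $R<1$ we get
$$2r^2/\pi^2\le1-\cos r<t^{-1/J}.$$
So $r=O(t^{-1/(2J)})$, and
$$\tilde{\mathbf m}_k(X_l)-2\pi\mathbf m_k(X_l)=r-S(\sin r)=O(|r|^{2Jg})=O(t^{-g}).$$
Hence $(\tilde a,\tilde b)=2\pi(a,b)+O(t^{-g})$, while $(a,b)=O(t)$. A form of degree at most $g$ changes by $O(t^{g-1}t^{-g})$ under this perturbation. With homogeneity, this gives both estimates.

Now suppose $\Sigma<1$. Then $R<1$, and
$$(2\pi)^{2D-1}|v_0(a,b)-1|\le\tfrac32+o(1),\qquad (2\pi)^g|Q(a,b)|\le1+o(1).$$
Both $v_0(a,b)$ and $Q(a,b)$ are integers. For large $t$ they must equal $1$ and $0$, respectively. Thus $P(e,x)=0$. The size bound follows from $v_k(a,b)=O(t^{2D-1})$. ∎

### A.4 Proof of Lemma 4.6

For $\sigma\ne\mathrm{id}$ we have $|\varepsilon^\sigma|\le\varepsilon^{-\theta}$ and $\nu^\sigma=O(\varepsilon^{\theta/3})$. So the integer $N$ satisfies
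$$N=\varepsilon\nu+O(\varepsilon^{-2\theta/3}).$$
Since $\varepsilon\nu\ge\varepsilon^{2/3}$, we get $h=O(\varepsilon^{-2/3})$. By the choice of $n$,
$$t=2\pi\varepsilon^2\nu+O(h),$$
$$Y=\frac tN=2\pi\varepsilon+O\bigl(\varepsilon^{-2\theta/3}/\nu\bigr)+O(h^2)=2\pi\varepsilon+O(\varepsilon^{-\theta/3}).$$
The estimate for $U=Y/N$ follows.

Put $\mu^{(1)}=\varepsilon^2\nu-L\varepsilon$ and $\mu^{(2)}=M\mu^{(1)}+\varepsilon$. Then
$$X_l=2\pi\mu^{(l)}+O(\varepsilon^{-\theta/3}),$$
and the other conjugates of $\mu^{(l)}$ are $O(\varepsilon^{-\theta})$. By (1),
$$\omega_kX_l=2\pi\mu^{(l)}_k+O(\varepsilon^{-\theta/3}).$$
So $\mathbf m(X_l)=\mu^{(l)}$ for large $\varepsilon$. It follows that $a=\varepsilon$, $b=\varepsilon^2\nu$ and $v(a,b)=\nu$. In particular, $v_0(a,b)=1$ and $Q(a,b)=0$.

Since $t=O(\varepsilon^3)$ and $J\ge5/\theta$, we have
$$R=O(\varepsilon^{3-2J\theta/3})=o(1).$$
Also $t\to\infty$, so the estimates of Lemma 4.5 apply. Together with $|(2\pi)^{2D-1}-c|\le\frac12$, they give the last two claims. ∎

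### A.5 Proof of Lemma 4.7

By Dirichlet's approximation theorem, there are integers $j,k=O(1/\tau)$, not both zero, such that
$$\xi=(j+k\eta)\,\eta^{m+1}\quad\text{satisfies}\quad|\xi|\le\tau .$$
Only the last two coordinates of $\xi$ can be nonzero. Its norm is a nonzero integer and its conjugates are $O(1/\tau)$, so $1/|\xi|=O(\tau^{1-D})$.

Start from $1+\sum_{l=1}^m x_l\eta^l$, and add the integer multiple of $\xi$ that brings it closest to $T$. The result is within $\tau$ of $T$. The multiplier is $O\bigl((1+|T|+\|x\|_\infty)\tau^{1-D}\bigr)$, which gives the height bound. ∎

### A.6 Proof of Lemma 4.8

We use the following facts from [5, §2]. For $b\ge2$, the natural solutions of $\xi^2-(b^2-1)\zeta^2=1$ form a sequence $(\xi_j(b),\zeta_j(b))_{j\ge0}$. Here $\zeta_j(b)=0$ only for $j=0$, and
$$b^j\le\xi_j(b)\le(2b)^j,\qquad \zeta_j(b)\equiv j\pmod{b-1},$$
$$\xi_j(b)-(b-2)\zeta_j(b)\equiv2^j\pmod{4b-5}.$$

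Take the system of (D2), and count $a$ among its unknowns. This *original system* has infinitely many solutions exactly when $W_e$ is infinite. Keep its polynomial equations, and add natural unknowns subject to the following conditions.

1. $s$ is $2$ plus the sum of the original unknowns, and $u=s^6$.
2. $\xi^2-((s+1)^2-1)\zeta^2=1$, where $\zeta$ is a positive multiple of $s$.
3. $b=\xi+u^2$.

Replace each equation $z=2^y$ by the following conditions, with fresh natural unknowns $\xi',\zeta'$:
$$\xi'^2-(b^2-1)\zeta'^2=1,\qquad \zeta'\equiv y\pmod{b-1},\qquad \xi'-(b-2)\zeta'\equiv z\pmod{4b-5}.$$
Express the congruences by integer quotients, and nonnegativity by sums of four squares. Let $P_3$ be the sum of the squares of all the resulting equations, with $x_1=u$.

*Item 1.* Take a solution of the original system. Choose
$$(\xi,\zeta)=(\xi_s(s+1),\zeta_s(s+1)),\qquad(\xi',\zeta')=(\xi_y(b),\zeta_y(b)).$$
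All the conditions hold. We have $\log b=O(s\log s)$, and every unknown has absolute value at most $\exp O(s^2\log s)$. For large $s$ this is at most $\exp(s^3)=\exp(\sqrt u)$. If $W_e$ is infinite, then $s$ is unbounded.

*Item 2.* Take a zero with $\|x\|_\infty\le\exp(u^2)$. The index of the Pell solution $(\xi,\zeta)$ is a positive multiple of $s$, so $\xi\ge(s+1)^s$. Hence
$$b>2^s\qquad\text{and}\qquad b-1>u^2 .$$

Write $\xi'=\xi_j(b)$. From $b^j\le\xi'\le\exp(u^2)$ we get $j\le u^2<b-1$. Also $y\le s<b-1$, so the first congruence gives $j=y$. The second gives $z\equiv2^y\pmod{4b-5}$. Both $z$ and $2^y$ lie in $[0,b)$, so they are equal.

The zero therefore restricts to a solution of the original system, and that solution determines $u$. If $W_e$ is finite, there are only finitely many such solutions. ∎

### A.7 Proof of Proposition 5.2

By adding a constant coordinate, we may assume that $p$ is homogeneous. Write
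$$f(t)=p(\exp(tA)x_0)=\sum_{\lambda\in\Lambda}f_\lambda(t)\exp(\lambda t),$$
with nonzero polynomials $f_\lambda$. If $f=0$, then $p(A^kx_0)=0$ for all $k$, and the loop is safe. Otherwise we claim that it is safe exactly when both of the following hold:

- **(a)** $f>0$ on $(0,\infty)$.
- **(b)** $\Lambda$ has a unique element of maximal real part.

Suppose the loop is safe at arbitrarily small steps $h$. For such a step,
$$f(t)=\exp(-t/h)\sum_{n}p(x_n(h))\,\frac{(t/h)^n}{n!}.$$
The terms are nonnegative and not all zero, which gives (a).

For small $h$, the characteristic roots of the sequence $p(x_n(h))$ are the numbers $1+h\lambda$ with $\lambda\in\Lambda$. By Pringsheim's theorem, a root of maximal modulus is real. We have
$$|1+h\lambda|^2=1+2h\,\mathrm{Re}\lambda+h^2|\lambda|^2 .$$
For small $h$, this is maximized by first maximizing $\mathrm{Re}\lambda$ and then $|\mathrm{Im}\lambda|$. The maximizer is real, which gives (b).

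Conversely, assume (a) and (b). O'Cinneide's theorem [15] concerns continuous probability densities that are positive on $(0,\infty)$ and whose Laplace transform is rational with a unique pole of maximal real part. It states that such a density has the form $y^{\mathsf T}\exp(tT)z$, with $y,z\ge0$ and $T$ nonnegative off the diagonal.

Apply it to $f(t)\exp(-wt)$, normalized, for large $w$. This gives a representation of the same form for $f$. Comparing derivatives at $0$, we obtain
$$p(x_n(h))=y^{\mathsf T}(I+hT)^nz .$$
This is nonnegative once $I+hT$ is a nonnegative matrix, so the claim holds.

Condition (b) is decidable. Given (b), condition (a) requires the dominant term of $f$ and its first nonzero Taylor coefficient at $0$ to be positive. If they are, we can compute rationals $0<t_0<t_1$ such that $f>0$ on $(0,t_0]\cup[t_1,\infty)$.

It remains to check that $f$ has no zero on $[t_0,t_1]$. This is semidecidable by numerical approximation. Under Schanuel's conjecture, the existence of a zero of such a function on a bounded rational interval is decidable [4]. ∎
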